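# Improved Approximation Ratios for the Generalized Team Orienteering Problem With Repeated-Visit Profits or Small Aspect Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized team orienteering problem (GTOP) asks for budget-constrained paths for $K$ vehicles, where the profit of a node is a concave function of the number of vehicles that serve it. For identical vehicles, Xu *et al.* turned an $\alpha$-approximation algorithm for orienteering into a $(1-e^{-\alpha})$-approximation algorithm for GTOP. This ratio tends to about 0.393 as $\alpha$ tends to $1/2$. We strengthen their theorem in two ways, each by a deterministic algorithm that also allows heterogeneous vehicles. First, on arbitrary metrics, we obtain a ratio that depends on the profit functions. It is at least $1-e^{-\alpha}$, and it is larger by a constant whenever a second visit to each node earns a fixed fraction of what the first earns. For the logarithmic profit used in UAV monitoring, the ratio is 0.452. We show that our bound is optimal, up to an arbitrarily small error, among algorithms that access the network only through polynomially many calls to the orienteering subroutine. Second, for all concave profits, we obtain the ratio $1-1/e-\epsilon\approx0.632$ in polynomial time on $n$-node networks of aspect ratio $O(\log n)$. We do not improve the greedy bound for identical vehicles on arbitrary metrics when only first visits earn profit.**

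***Index Terms*—Team orienteering, heterogeneous vehicles, approximation algorithms, concave coverage.**

## I. INTRODUCTION

A fleet with limited energy can seldom serve every node of a network, so its operator must decide which nodes to serve and how often. Xu *et al.* [1] modeled this decision as the *generalized team orienteering problem (GTOP)*. Their two applications show why the shape of the profit function matters.

The first application is the charging of sensors. Once a sensor has been charged, another visit earns nothing, so the profit of $r$ visits is proportional to $\min\{r,1\}$. The second is the monitoring of a disaster area by unmanned aerial vehicles (UAVs). A further view of a site still carries information, and the profit is proportional to $\log_2(1+r)$.

The algorithm of [1] picks one path at a time, using an $\alpha$-approximation algorithm for a single vehicle. Its guarantee $1-e^{-\alpha}$ leaves three questions.

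- Can the value of repeated visits be exploited? The guarantee is the same in both applications.
- Can the vehicles differ? The analysis needs identical vehicles, and [1] withdraws a claim about heterogeneous vehicles made in [2].
- Must the loss in routing one vehicle be compounded with the loss in coordinating the fleet?

Our contributions are as follows.

1) For heterogeneous vehicles on arbitrary metrics, we give a deterministic algorithm that calls the orienteering subroutine $O(K/\epsilon^2)$ times. If all node profits are multiples of one function $u$, its ratio is $(1-\epsilon)\rho_K(u,\alpha)$, where

$$\rho_K(u,\alpha)=\min_{j\in\{1,\dots,K\}}\frac{\mathbb E\,[u(\mathrm{Bin}(K,\alpha j/K))]}{u(j)}\;>\;1-e^{-\alpha}. \tag{1}$$

Different nodes may also have different functions (Theorem 1). For the logarithmic profit, the guarantee rises from 0.393 to 0.452.

2) For every $K$, every $u$ and every rational $\alpha$, we show that (1) cannot be improved with polynomially many calls to the subroutine alone (Theorem 2).

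3) When the aspect ratio of the network is $O(\log n)$, we remove the dependence on $\alpha$. We obtain the ratio $(1-\epsilon)(1-1/e)$ for all concave profits, including the charging profit (Theorem 3). The budgets and the numbers of nodes on the paths are unrestricted.

One case is not improved. For identical vehicles with the profit $\min\{r,1\}$ on arbitrary metrics, (1) equals $1-(1-\alpha/K)^K$, which the proof in [1] already gives.

Section II discusses earlier work, and Section III fixes the model. Sections IV and V treat the general problem and the special case. Section VI evaluates the guarantees numerically, and Section VII concludes.

## II. RELATED WORK

Blum *et al.* [3] gave the first constant ratio for rooted orienteering in general metrics, and also considered multiple paths. Bansal *et al.* [4] obtained $1/3$, and Chekuri *et al.* [5] obtained $1/(2+\epsilon)$, for prescribed endpoints. Paul *et al.* [6] obtained $1/2$ for closed tours. Theorem 1 holds for every $\alpha$, so it also strengthens the bound $1-e^{-\alpha}$ derived from any better subroutine.

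Approximate subroutines have been used for assignment problems by Fleischer *et al.* [7] and by Călinescu *et al.* [8]. The randomized continuous greedy method of [8] can be adapted to give $1-e^{-\alpha}-\epsilon$ for heterogeneous vehicles. We therefore do not claim that ratio by itself as new.

The work closest to Theorem 1 concerns concave coverage with explicitly listed sets. Barman *et al.* [9] treated multi-coverage. Barman, Fawzi and Fermé [10] identified the *Poisson concavity ratio* for general concave functions, and Fahrbach *et al.* [11] gave faster algorithms. These results correspond to $\alpha=1$. Multiplying the Poisson concavity ratio by $\alpha$ gives less than 0.414 for the logarithmic profit at $\alpha=1/2$. In (1), the factor $\alpha$ appears inside the concave function instead.

Several of our tools are borrowed. The comparison with a binomial variable is due to Hoeffding [12], and such comparisons underlie [9], [10]. Optimizing a concave function that describes the rounded solution follows Dughmi *et al.* [13]. Averaging the answers of a linear optimization subroutine goes back to Frank and Wolfe [14]. Our lower bound hides a random solution, as in Mirrokni *et al.* [15]. Theorem 3 combines tour splitting, which is also used in [1], with color coding [16] and a discrete form of continuous greedy [8].

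## III. PRELIMINARIES

### A. System Model

Let $V$ be a set of $n\ge2$ nodes. Vehicle $k\in\{1,\dots,K\}$ has

- a source $s_k$ and a destination $t_k$ outside $V$, which may be co-located;
- metric travel costs $c_k$;
- service costs $h_k\ge0$, with $h_k(s_k)=h_k(t_k)=0$;
- a budget $B_k\ge c_k(s_k,t_k)$.

A simple $s_k$–$t_k$ path is *feasible* for vehicle $k$ if its travel and service costs total at most $B_k$. For distinct nodes $v,v'$, put

$$w_k(v,v')=c_k(v,v')+\frac{h_k(v)+h_k(v')}{2}.$$

As shown in [1, Lemma 2], $w_k$ satisfies the triangle inequality, and the cost of an $s_k$–$t_k$ path equals its $w_k$-length. All lengths below refer to $w_k$.

### B. Profit Function

Node $v$ earns $u_v(r)$ when $r$ distinct vehicles serve it. We assume that $u_v(0)=0$ and that the increments

$$\delta_v(r)=u_v(r+1)-u_v(r),\qquad 0\le r<K,$$

are nonnegative and nonincreasing. We call such a function *concave*; it is called submodular in [1]. Nodes with $u_v(1)=0$ are discarded.

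The input lists the profits as rational numbers. Irrational increments can be rounded down to a fine common grid, which preserves concavity and loses arbitrarily little. Concavity and monotonicity give

$$u_v(r)\ge u_v(j)\,\frac{\min\{r,j\}}{j}\qquad(j\ge1). \tag{2}$$

### C. Problem Definition

GTOP asks for one feasible path per vehicle so that $\sum_v u_v(n_v)$ is maximized, where $n_v$ is the number of paths containing $v$. We fix an optimal solution $P_1^*,\dots,P_K^*$, with visit numbers $n_v^*$ and profit $OPT$.

### D. Approximation Ratio

An algorithm has ratio $\rho$ if it always earns at least $\rho\cdot OPT$. For node weights $\pi\ge0$, write $\pi(P)=\sum_{v\in P}\pi_v$.

An *$\alpha$-oracle*, with $0<\alpha\le1$, takes a vehicle $k$ and weights $\pi$. It returns a feasible path for $k$ whose weight is at least $\alpha$ times the maximum. By [5], with the usual scaling of weights, a polynomial-time $\alpha$-oracle exists for every fixed $\alpha<1/2$.

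We write $\mathrm{Bin}$ and $\mathrm{Poi}$ for binomial and Poisson variables.

## IV. APPROXIMATION ALGORITHM FOR THE GENERAL PROBLEM

The algorithm makes several greedy passes over the fleet and collects one candidate path per vehicle in each pass. It then keeps one candidate for each vehicle. The greedy choices use modified profits that anticipate this final selection.

### A. Algorithm

For $0\le y\le K$, define

$$g_v(y)=\mathbb E\,[u_v(\mathrm{Bin}(K,y/K))].$$

Given $0<\epsilon<1$, let $L=\lceil4/\epsilon\rceil$ and $T=L^2$. Let $Y_v$ count the candidates found so far that contain $v$. The modified profit of $v$ in pass $r$ is $\Psi_{v,r}(Y_v)$, where

$$\psi_{v,\tau}(z)=\tau\, g_v(z/\tau),\qquad \Psi_{v,r}(z)=\frac1L\sum_{\tau=r+L}^{r+2L-1}\psi_{v,\tau}(z). \tag{3}$$

During pass $r$ we have $Y_v\le Kr$, so all arguments of $g_v$ below lie in $[0,K]$. The sliding average in (3) is what makes the number of passes independent of $K$ and $n$.

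**Algorithm 1** Approximation algorithm for GTOP

**Require:** a GTOP instance, an $\alpha$-oracle, and $\epsilon$.

**Ensure:** one feasible path per vehicle.

1. Set $Y_v\leftarrow0$ for all $v\in V$.
2. For $r=1,\dots,T$, and within each pass for $k=1,\dots,K$:
   - set $\pi_v\leftarrow\Psi_{v,r}(Y_v+1)-\Psi_{v,r}(Y_v)$ for all $v$;
   - call the oracle with $k$ and $\pi$ to obtain a path $P_{k,r}$;
   - increase $Y_v$ by one for each $v\in V$ on $P_{k,r}$.
3. Consider the experiment in which each vehicle $k$ independently draws a uniform index $r\in\{1,\dots,T\}$ and uses $P_{k,r}$. Fix these draws one vehicle at a time, each time maximizing the conditional expected profit.
4. Return the selected paths.

### B. Algorithm Analysis

We first record the properties of $g_v$. We then bound the quality of the candidates, and finally the profit of the selection.

*Lemma 1:* Each $g_v$ is nondecreasing and concave, with $g_v(0)=0$. Moreover:

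(i) For $0\le y<y'\le K$,

$$g_v'(y')\ge\Big(1-(K-1)\frac{y'-y}{K-y}\Big)g_v'(y).$$

(ii) If $N$ is a sum of $K$ independent Bernoulli variables and $\mathbb EN=y$, then $\mathbb E\,u_v(N)\ge g_v(y)$.

*Proof:* Differentiation gives $g_v'(y)=\mathbb E\,\delta_v(\mathrm{Bin}(K-1,y/K))$. This is nonnegative and nonincreasing in $y$.

For (i), start with $K-1$ trials of success probability $y/K$. Turn each failure into a success independently with probability $\lambda=(y'-y)/(K-y)$. The success probability becomes $y'/K$. Whatever the original outcome, no trial changes with probability at least $1-(K-1)\lambda$. Since $\delta_v\ge0$, (i) follows.

Part (ii) is Hoeffding's comparison [12], whose short proof we include. Among success probabilities with sum $y$, choose those minimizing $\mathbb E\,u_v(N)$, and break ties by minimizing their sum of squares.

Suppose that two of them, $p_1$ and $p_2$, differ. Let $N'$ be the sum of the other trials. When $p_1+p_2$ is fixed, $\mathbb E\,u_v(N)$ is a constant plus

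$$p_1p_2\,\mathbb E[\delta_v(N'+1)-\delta_v(N')].$$

The last expectation is nonpositive. Replacing $p_1$ and $p_2$ by their mean therefore does not increase $\mathbb E\,u_v(N)$, and it lowers the sum of squares. This is a contradiction, so all the probabilities equal $y/K$. □

*Lemma 2:* Let $Y^r$ be the vector of counts after pass $r$, and let $G^*=\sum_v g_v(\alpha n_v^*)$. Then

$$\sum_v g_v(Y_v^T/T)\ge(1-\epsilon)\,G^*.$$

*Proof:* Write $\Psi_r(Y)=\sum_v\Psi_{v,r}(Y_v)$. Fix a pass $r$, and put $y_{v,\tau}=Y_v^r/\tau$. We bound the gain from the new paths, and then the gain from advancing the index $r$.

Adding $P_{k,r}$ raises $\Psi_r$ by exactly $\pi(P_{k,r})$, which is at least $\alpha\,\pi(P_k^*)$. By concavity, the weights $\pi_v$ do not increase during the pass. Summing over the vehicles gives

$$\Psi_r(Y^r)-\Psi_r(Y^{r-1})\ge\sum_v\alpha n_v^*\big[\Psi_{v,r}(Y_v^r+1)-\Psi_{v,r}(Y_v^r)\big].$$

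For $\tau\ge r+L$ we have $K\tau-Y_v^r\ge KL$. Concavity and Lemma 1(i) then give

$$\begin{aligned}\psi_{v,\tau}(Y_v^r+1)-\psi_{v,\tau}(Y_v^r)&\ge g_v'(y_{v,\tau}+1/\tau)\\&\ge\Big(1-\frac{K-1}{K\tau-Y_v^r}\Big)g_v'(y_{v,\tau})\\&\ge(1-1/L)\,g_v'(y_{v,\tau}).\end{aligned}$$

Hence

$$\Psi_r(Y^r)-\Psi_r(Y^{r-1})\ge\frac{1-1/L}{L}\sum_{\tau=r+L}^{r+2L-1}\sum_v\alpha n_v^*\,g_v'(y_{v,\tau}). \tag{4}$$

Next, let $I_v(y)=g_v(y)-y\,g_v'(y)$. Concavity gives

$$g_v(x)\le I_v(y)+x\,g_v'(y)\qquad\text{for all }x,y\in[0,K]. \tag{5}$$

Taking $x=0$ shows that $I_v\ge0$. Now take $y=y_{v,\tau}$ and $x=y_{v,\tau-1}$, and multiply by $\tau-1$. We obtain

$$\psi_{v,\tau-1}(Y_v^r)\le(\tau-1)I_v(y_{v,\tau})+Y_v^r\,g_v'(y_{v,\tau})=\psi_{v,\tau}(Y_v^r)-I_v(y_{v,\tau}).$$

It follows that

$$\Psi_{r+1}(Y^r)-\Psi_r(Y^r)\ge\frac1L\sum_{\tau=r+L+1}^{r+2L}\sum_v I_v(y_{v,\tau}). \tag{6}$$

All terms on the right of (4) and (6) are nonnegative, and the two sums share $L-1$ values of $\tau$. For each shared value, apply (5) with $x=\alpha n_v^*$. Adding (4) and (6) then yields

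$$\Psi_{r+1}(Y^r)-\Psi_r(Y^{r-1})\ge(1-1/L)^2\,G^*.$$

Since $\Psi_1(Y^0)=0$, summing over the passes gives $\Psi_{T+1}(Y^T)\ge T(1-1/L)^2G^*$.

Every index $\tau$ in $\Psi_{T+1}$ lies between $T$ and $T+2L$. Since each $g_v$ is nondecreasing,

$$\Psi_{T+1}(Y^T)\le(T+2L)\sum_v g_v(Y_v^T/T).$$

With $T=L^2$, we conclude that

$$\sum_v g_v(Y_v^T/T)\ge\frac{(1-1/L)^2}{1+2/L}\,G^*\ge(1-4/L)\,G^*.\qquad\square$$

*Theorem 1:* Consider GTOP with heterogeneous vehicles and concave profits, and suppose that an $\alpha$-oracle is given. Algorithm 1 uses $O(K/\epsilon^2)$ oracle calls. Its remaining work is deterministic and polynomial in the input size and $1/\epsilon$. Its profit is at least

$$(1-\epsilon)\sum_{v}\mathbb E\,[u_v(\mathrm{Bin}(K,\alpha n_v^*/K))]\;\ge\;(1-\epsilon)\min_v\rho_K(u_v,\alpha)\cdot OPT.$$

*Proof:* In the experiment of Step 3, the number of vehicles serving $v$ is a sum of $K$ independent Bernoulli variables, and its mean is $Y_v^T/T$. By Lemmas 1(ii) and 2, the expected profit is at least $(1-\epsilon)G^*$. Fixing a draw to its best value does not lower the conditional expectation. This proves the first bound, and the second follows from (1).

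Step 2 makes $KL^2$ calls. Each weight is computed from $2L$ values of a polynomial of degree at most $K$ at rational points, so it has polynomial encoding length. The conditional expectations in Step 3 need only the distribution of a sum of independent Bernoulli variables at each node. These distributions are computed by repeated convolution. □

We now compare this bound with that of [1]. For $j\ge1$, let

$$\sigma_j(\alpha)=\frac1j\,\mathbb E\min\{\mathrm{Poi}(\alpha j),j\}.$$

In particular, $\sigma_1=1-e^{-\alpha}$ and $\sigma_2=1-(1+\alpha)e^{-2\alpha}$. We have $\sigma_2>\sigma_1$ because $1+\alpha<e^{\alpha}$.

The sequence $\sigma_j$ is nondecreasing. Indeed, the average of $j+1$ independent $\mathrm{Poi}(\alpha)$ variables is the mean of the $j+1$ averages that each omit one variable. Jensen's inequality for $x\mapsto\min\{x,1\}$ gives $\sigma_{j+1}\ge\sigma_j$.

*Corollary 1:* Let $u$ be a concave profit function.

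(i) We have $\rho_K(u,\alpha)\ge1-(1-\alpha/K)^K$. Consequently, Algorithm 1 with $\epsilon=\alpha^2/(11K)$ has ratio at least $1-e^{-\alpha}$ on every instance.

(ii) For any nondecreasing concave extension of $u$ to all nonnegative integers,

$$\rho_K(u,\alpha)\ge\inf_{j\ge1}\frac{\mathbb E\,u(\mathrm{Poi}(\alpha j))}{u(j)},$$

and the $j$th term on the right is at least $\sigma_j(\alpha)$.

(iii) If $u(2)\ge(1+\theta)u(1)$ with $\theta>0$, then

$$\rho_K(u,\alpha)\ge\min\big\{1-e^{-\alpha}+\theta\big(1-(1+\alpha)e^{-\alpha}\big),\ \sigma_2(\alpha)\big\}.$$

This exceeds $1-e^{-\alpha}$ by a positive amount independent of $K$ and $n$.

*Proof:* For (i), give each success of $\mathrm{Bin}(K,\alpha j/K)$ one of $j$ colors, uniformly and independently. Each color appears with probability $1-(1-\alpha/K)^K$. The number of colors that appear is at most $j$ and at most the number of successes. Inequality (2) gives the first claim.

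Since $(1-\alpha/K)^K\le e^{-\alpha-\alpha^2/(2K)}$, this bound exceeds $1-e^{-\alpha}$ by at least $\alpha^2/(4eK)$. That is more than the stated $\epsilon$, which gives the second claim.

For (ii), every concave $f$ on the nonnegative integers satisfies $f(r)\le f(0)+r(f(1)-f(0))$. Thus replacing a Bernoulli summand by an independent Poisson variable of the same mean cannot raise the expected profit. Replace all $K$ summands in turn. The bound by $\sigma_j$ follows from (2).

For (iii), let $N\sim\mathrm{Poi}(\alpha)$. The term $j=1$ in (ii) is at least $\Pr[N\ge1]+\theta\Pr[N\ge2]$. Every other term is at least $\sigma_2$. □

### C. Optimality Among Oracle Algorithms

An *oracle algorithm* knows $V$, $K$ and the profits. It learns about the family of feasible node sets, which is closed under taking subsets, only through an $\alpha$-oracle. It must always output feasible sets.

Both Algorithm 1 and the greedy algorithm of [1] are of this kind, and their guarantees hold for every such family. The next theorem concerns this model only. It does not restrict algorithms that inspect the metric.

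*Theorem 2:* Fix $K$, a concave profit function $u$, a rational $\alpha\in(0,1]$, and $\gamma>0$. No randomized oracle algorithm making polynomially many calls has expected ratio $\rho_K(u,\alpha)+\gamma$. This holds even if the vehicles are identical and every node has profit function $u$.

*Proof:* Let $j$ attain the minimum in (1), and put $p=\alpha j/K$. If $p=1$, then $\rho_K=1$ and there is nothing to prove. Assume that $p<1$ and $\gamma<1$, and let $\eta=\gamma/(4K)$. We construct two families that the algorithm cannot distinguish.

*The first family.* Choose a large integer $R$ such that $pR$ is an integer. Label the $n$ nodes by the $pR$-element subsets of $\{1,\dots,R\}$, using every label equally often. Let $D_i$ be the set of nodes whose label contains $i$.

For a uniformly random node, consider its membership indicators in at most $K$ distinct sets $D_i$. We fix $R$ so large that these indicators are within total variation distance $\eta$ of independent Bernoulli($p$) variables. Let $d=\lfloor\eta n\rfloor$. Let $\mathcal F_0$ consist of the sets that have at most $d$ nodes outside some $D_i$.

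For independent Bernoulli($p$) variables $X_1,\dots,X_m$ and an independent uniform index $J$, the conditional mean of $mX_J$ is $X_1+\dots+X_m$. By Jensen's inequality, counting one variable $m$ times earns no more in expectation than using $m$ independent variables.

Hence any $K$ of the sets $D_i$, with repetitions allowed, earn at most $n\,\mathbb E\,u(\mathrm{Bin}(K,p))+\eta n\,u(K)$. The extra nodes add at most $Kd\,u(1)$. Since $u(K)\le Ku(1)\le Ku(j)$, any $K$ members of $\mathcal F_0$ earn at most

$$n\,u(j)\,\big(\rho_K(u,\alpha)+2K\eta\big). \tag{7}$$

*The second family.* Place each node independently in a uniformly random choice of $j$ of the sets $H_1,\dots,H_K$. Let $\mathcal F_1$ consist of $\mathcal F_0$ and all subsets of these sets. Its optimum is at least $n\,u(j)$.

*The oracles.* Let $A(\pi)$ be a maximum-weight member of $\mathcal F_0$, with ties broken by a fixed rule. The oracle for $\mathcal F_0$ returns $A(\pi)$. The oracle for $\mathcal F_1$ returns $A(\pi)$ if that is a valid answer, and an optimal set otherwise.

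Fix $\pi$, sort the nodes by nonincreasing weight, and let $V_a$ be the first $a$ nodes. By Hoeffding's tail bound [17], with probability at least $1-Kn\exp(-2(1-p)^2d^2/n)$,

$$|H_k\cap V_a|\le ja/K+(1-p)d\qquad\text{for all }k\text{ and }a. \tag{8}$$

Consider $S=V_d\cup D_i\in\mathcal F_0$ for a uniform index $i$. The expectation of $|S\cap V_a|$ is $a$ for $a\le d$, and $pa+(1-p)d$ otherwise. Under (8), it is at least $\alpha|H_k\cap V_a|$ in both cases.

The vector $\pi$ is a nonnegative combination of the indicator vectors of the sets $V_a$. Therefore $\pi(A(\pi))\ge\mathbb E\,\pi(S)\ge\alpha\,\pi(H_k)$ for all $k$, and the two oracles agree on $\pi$.

Now fix the random choices of the algorithm. Its queries on $\mathcal F_0$ do not depend on the sets $H_k$. By a union bound, its run on $\mathcal F_1$ is the same with probability $1-o(1)$ as $n\to\infty$, and its output then lies in $\mathcal F_0$. By (7), for some choice of the sets $H_k$ its expected ratio is at most $\rho_K(u,\alpha)+\gamma/2+o(1)$. □

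## V. APPROXIMATION ALGORITHM FOR A SPECIAL CASE

In this section we use the metric to pass the limit of Theorem 2. Suppose that distinct nodes of $V$ have positive distance, and define

$$\Delta_k=\max_{v\in V\cup\{t_k\}}w_k(s_k,v),\qquad \Lambda=\max_k\frac{\Delta_k}{\min_{v\ne v'\in V}w_k(v,v')}.$$

We call $\Lambda$ the *aspect ratio*, and consider the case $\Lambda=O(\log n)$. It includes unweighted graphs of logarithmic diameter without service costs. It also includes arbitrary travel metrics in which $h_k(v)=\Omega(\Delta_k/\log n)$ for all $k$ and all $v\in V$.

### A. Algorithm

The idea is to build each path from short *legs*. A leg is long enough that returning to the source costs little, and short enough to be optimized almost exactly. The legs of the whole fleet are chosen in one greedy process, so the factor $1-1/e$ is lost only once.

Let $L=\lceil6/\epsilon\rceil$, where $0<\epsilon<1$. We may assume that $B_k\le(2n+1)\Delta_k$, since every simple path fits within this budget. Vehicle $k$ receives $m_k$ *slots*, each of which will hold one leg.

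- If $B_k<L\Delta_k$, let $m_k=1$. A leg is any feasible path for $k$.
- Otherwise, let $m_k=\lfloor B_k/(L\Delta_k)\rfloor$ and $b_k=(B_k-\Delta_k)/m_k$. A leg is a closed tour through $s_k$ of length at most $b_k$. Note that $(L-1)\Delta_k\le b_k\le2L\Delta_k$.

The algorithm keeps a list of candidate legs for each slot. To evaluate the lists, declare each candidate *active* independently with probability $1/L$. Let $A_v$ be the random set of vehicles that have an active candidate containing $v$. Define

$$F=\sum_v\mathbb E\,u_v(|A_v|),\qquad \pi_{k,v}=\mathbb E\big[u_v(|A_v\cup\{k\}|)-u_v(|A_v|)\big]. \tag{9}$$

For a fixed node $v$, the events $k\in A_v$ are independent. These quantities can thus be computed exactly in polynomial time.

**Algorithm 2** Approximation algorithm for small aspect ratio

**Require:** a GTOP instance and $\epsilon$.

**Ensure:** one feasible path per vehicle.

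1. Start with an empty list for every slot.
2. Make $L$ passes over all slots. At a slot of vehicle $k$, compute the current weights $\pi_{k,v}$. Find a leg for these weights by Lemma 4, and append it to the slot's list.
3. Consider the experiment in which each slot independently draws one of its $L$ candidates uniformly. Fix the draws one slot at a time, each time maximizing the conditional expected profit. A vehicle counts at most once at each node.
4. Merge the selected legs of each vehicle by Lemma 3(i), and return the resulting paths.

### B. Algorithm Analysis

We first relate legs to feasible paths, and then show how to find a good leg.

*Lemma 3:* For each vehicle $k$, the following hold.

(i) Any $m_k$ legs can be merged into a feasible path that contains all their nodes.

(ii) There is a random leg that contains each node of $V$ on $P_k^*$ with probability at least $(1-4/L)/m_k$.

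*Proof:* Both claims are immediate if $B_k<L\Delta_k$, so assume otherwise.

For (i), traverse the legs in turn and then go to $t_k$. The length is at most $m_kb_k+\Delta_k=B_k$. Shortcutting repeated nodes gives a feasible path.

For (ii), place the nodes of $P_k^*$ on a circle of circumference $B_k+\Delta_k$, at their distances from $s_k$ along the path. Since $w_k(t_k,s_k)\le\Delta_k$, the arc between any two cyclically consecutive nodes is at least their distance.

Choose a uniformly random arc of length $b_k-2\Delta_k$. Visit the nodes of $V$ on this arc in order, starting and ending at $s_k$. This is a leg. It contains any given node of $V$ on $P_k^*$ with probability

$$\frac{b_k-2\Delta_k}{B_k+\Delta_k}=\frac1{m_k}\cdot\frac{B_k-\Delta_k-2m_k\Delta_k}{B_k+\Delta_k}\ge\frac1{m_k}\cdot\frac{1-3/L}{1+1/L}\ge\frac{1-4/L}{m_k}.$$

Here we used $\Delta_k\le m_k\Delta_k\le B_k/L$. □

*Lemma 4:* Given nonnegative node weights, a leg whose weight is at least $1-1/L$ times the maximum can be found deterministically. The time is $2^{O(L\Lambda)}$ times a polynomial in $L$ and the input size.

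*Proof:* A leg has length at most $2L\Delta_k$. It therefore contains at most $q=\min\{n,\lfloor2L\Lambda\rfloor+1\}$ nodes of $V$.

Discard every node that does not form a leg on its own. By the triangle inequality, such a node lies on no leg. If no positive weight remains, return the leg with no node of $V$.

Otherwise, let $W$ be the largest remaining weight, and round all weights down to multiples of $W/(Ln)$. Each leg loses at most $W/L$, which is at most a $1/L$ fraction of the maximum. There are at most $Ln^2+1$ possible rounded totals.

We now use color coding [16]. In time $2^{O(q)}n^{O(1)}$, one can construct $2^{O(q)}\log n$ colorings of $V$ with $q$ colors such that every set of at most $q$ nodes has distinct colors under one of them.

For each coloring, consider the paths from $s_k$ whose nodes in $V$ have distinct colors. For every color set, last node and rounded total weight, compute the minimum length of such a path. Extending paths by one node of an unused color gives a dynamic program with $2^q\,\mathrm{poly}(n,L)$ steps.

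Finally, append the edge to $t_k$ or $s_k$, according to the type of leg. Return the heaviest result, over all colorings, that respects the length limit. □

*Theorem 3:* For GTOP with heterogeneous vehicles, concave profits and aspect ratio $\Lambda$, Algorithm 2 is a deterministic $(1-\epsilon)(1-1/e)$-approximation algorithm. Its running time is $2^{O(\Lambda/\epsilon)}$ times a polynomial in the input size and $1/\epsilon$. This is polynomial when $\epsilon$ is fixed and $\Lambda=O(\log n)$.

*Proof:* Let $\beta=1-5/L$. Appending a leg $Q$ to a list of vehicle $k$ raises $F$ by exactly $\frac1L\sum_{v\in Q}\pi_{k,v}$. By Lemmas 3(ii) and 4, the leg chosen in Step 2 satisfies

$$\sum_{v\in Q}\pi_{k,v}\ge\frac{\beta}{m_k}\sum_{v\in P_k^*}\pi_{k,v}.$$

Appending candidates only enlarges the sets $A_v$, so by concavity no weight $\pi_{k,v}$ ever increases. Let $F_r$ and $\pi^r_{k,v}$ be the values in (9) after pass $r$. Summing over all slots gives

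$$F_r-F_{r-1}\ge\frac\beta L\sum_v\ \sum_{k:\,v\in P_k^*}\pi^r_{k,v}. \tag{10}$$

Fix a node $v$ and an outcome with $|A_v|=a$. If $a<n_v^*$, then at least $n_v^*-a$ of the vehicles serving $v$ in the optimal solution lie outside $A_v$. Their marginal profits total at least

$$(n_v^*-a)\,\delta_v(a)\ge u_v(n_v^*)-u_v(a).$$

If $a\ge n_v^*$, the marginal profits still total at least $u_v(n_v^*)-u_v(a)$, because this difference is nonpositive. Taking expectations and using (10), we get

$$F_r-F_{r-1}\ge\frac\beta L\,(OPT-F_r).$$

Since $F_0=0$, it follows that $OPT-F_L\le(1+\beta/L)^{-L}\,OPT$. The inequality $\ln(1+x)\ge x-x^2/2$ gives $(1+\beta/L)^L\ge e^{1-6/L}\ge e^{1-\epsilon}$. By concavity of $x\mapsto1-e^{-x}$,

$$F_L\ge\big(1-e^{-(1-\epsilon)}\big)OPT\ge(1-\epsilon)(1-1/e)\,OPT.$$

It remains to compare Step 3 with the activation experiment. Suppose that $i$ of the $L$ candidates of a slot contain $v$. In Step 3 the slot covers $v$ with probability $i/L$. Under independent activation, the probability is $1-(1-1/L)^i\le i/L$.

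The slots are independent in both experiments, and the profit of $v$ is monotone in the set of slots covering it. Hence the expected profit in Step 3 is at least $F_L$. Fixing the draws does not lower it, and Lemma 3(i) turns the selected legs into feasible paths.

There are $O(Kn)$ slots, so Lemma 4 is applied $O(KnL)$ times. All other steps take polynomial time. □

## VI. PERFORMANCE EVALUATION

We evaluate the proved guarantees at $\alpha=1/2$. Table I lists the terms $j=1$ and $j=2$ of Corollary 1(ii), rounded down. Every term with $j\ge3$ is at least

$$\sigma_3(1/2)=1-\tfrac{19}{8}e^{-3/2}>0.470.$$

These bounds are continuous in $\alpha$. The ratios in the table are therefore attained in polynomial time for every $K$, by taking $\alpha$ close enough to $1/2$ and $\epsilon$ small enough. Each node may multiply the listed function by its own weight.

**TABLE I. Approximation guarantees**

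| Profit $u(r)$ | Term $j=1$ | Term $j=2$ | Ratio in [1] (identical vehicles) | Theorem 1 (any metric) | Theorem 3 ($\Lambda=O(\log n)$) |
|---|---|---|---|---|---|
| $\min\{r,1\}$ | 0.393 | 0.632 | 0.393 | 0.393 | 0.632 |
| $\sqrt r$ | 0.435 | 0.546 | 0.393 | 0.435 | 0.632 |
| $\min\{r,2\}$ | 0.483 | 0.448 | 0.393 | 0.448 | 0.632 |
| $\log_2(1+r)$ | 0.452 | 0.521 | 0.393 | 0.452 | 0.632 |
| $\min\{r,3\}$ | 0.498 | 0.488 | 0.393 | 0.470 | 0.632 |

## VII. CONCLUSION

For each concave profit function and fleet size, we determined the best GTOP ratio obtainable from an $\alpha$-approximate orienteering oracle alone. A deterministic algorithm comes within a factor $1-\epsilon$ of it with $O(K/\epsilon^2)$ calls, even for heterogeneous vehicles. On networks of logarithmic aspect ratio, we obtained $1-1/e-\epsilon$ for all concave profits.

We leave open whether $1-e^{-\alpha}$ can be exceeded by a constant for the profit $\min\{r,1\}$, on arbitrary metrics and for unbounded $K$. By Theorem 2, such an algorithm would have to use the metric beyond calling the oracle.
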